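# Where the Risk of Principal Component Regression Peaks: A Monotonicity Analysis of Gaussian Latent Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal Component Regression (PCR) is believed to remove double descent in the number of features. Existing theory bounds its risk or computes its limit, but leaves the shape of the risk curve open. We prove monotonicity theorems for Gaussian latent factor models, holding the number of components $k$ and the sample size $n$ fixed while the number of features $p$ grows. Our first result is for the proportional limit. The outcome depends on finitely many strong factors, and the features also contain up to order $n$ weak factors with an arbitrary bounded spectrum. The limiting risk then rises until $p=k$ and never rises again, and we give its slope explicitly. If the signal is instead carried by finitely many weak factors in white noise, the limiting risk does not rise beyond $p=k$ as long as every factor keeps at least half of its variance at test time. The constant one half is sharp. In finite samples monotonicity can fail, but it becomes exact when the test features are included in the principal component step. This holds for every factor spectrum, provided that the coefficients are ordered in size like the factor variances.

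## 1. Introduction

The risk of least squares peaks when the number of features reaches the number of samples, and falls again afterwards (Belkin et al., 2019). PCR regresses on the $k$ leading principal components only, so it avoids the small singular values behind this peak. Gedon et al. (2024) studied PCR on a latent factor model and on a genetics data set with randomly subsampled features. Their curves show no interpolation peak, with or without covariate shift.

A bounded risk curve can still go up and down. To say that there is no double descent is to make a claim about shape: from some point on, further features should never hurt. The exact limits of Green & Romanov (2025) do not settle this. They are integrals against an implicitly defined spectrum, and the spectrum, the cut-off and the test covariance all move with $p$. Curth et al. (2023) observed that features beyond the $k$ retained components reduce the variance of PCR, and used this to explain the second descent. To our knowledge, this has not been proved for correlated features.

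Our analysis rests on two conservation laws. As features are added, the number of sample eigenvalues above a threshold changes only by a flux through that threshold. The same is true of their contribution to the variance. At fixed $k$ the two fluxes combine into an expression that has one sign for every spectrum.

Our main contribution is the resulting *slope formula for the asymptotic risk*. It places the only peak at $p=k$ when the signal lies in finitely many strong factors, whatever the bounded spectrum of the other factors (Theorem 1). For finitely many weak factors we find the *sharp amount of covariate shift* that monotonicity tolerates (Theorem 2). We then show that monotonicity can fail in finite samples (Proposition 3). It holds *at every sample size* for transductive PCR with ordered coefficients (Theorem 4), and a version with a randomized number of components holds for all coefficients (Theorem 5).

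All results are for Gaussian models. We do not prove monotonicity of ordinary PCR when the signal itself is spread over a growing number of weak factors.

## 2. Background and problem

For a matrix $X$, let $X_k^+$ be the pseudo-inverse of its best rank-$k$ approximation. Then $P_k=XX_k^+$ projects onto its $k$ leading left singular vectors. We write $\mathbb C^+$ for the open upper half-plane.

### 2.1. Data generating process

**Definition 1.** In the *Gaussian latent factor model*,
$$x_i=Wz_i+e_i,\qquad y_i=\theta^\top z_i+\sigma\varepsilon_i .$$
Here $z_i\sim\mathcal N(0,\Lambda)$ with $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d>0)$, $e_i\sim\mathcal N(0,I_p)$ and $\varepsilon_i\sim\mathcal N(0,1)$. The loadings $W\in\mathbb R^{p\times d}$ have i.i.d. standard normal entries. All these variables are independent, and $\theta\in\mathbb R^d$ and $\sigma>0$ are deterministic.

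Each feature has its own row of $W$, so the models for different $p$ are nested, as when features are subsampled. We call a factor *strong* if $n\lambda_a\to\infty$ and *weak* if $n\lambda_a$ stays bounded. We call $\theta$ *sorted* if $|\theta_1|\ge\dots\ge|\theta_d|$. Gedon et al. (2024) use orthogonal loadings with squared norm proportional to $p$. In our terms their factors are strong and their constant $\theta$ is sorted.

Stack the samples into $X$, $Z$ and $y$. Given $W$, the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma=I+W\Lambda W^\top$. Given $Z$, its columns are i.i.d. $\mathcal N(0,C)$ with $C=I+ZZ^\top$. We use both descriptions.

### 2.2. Random matrix theory background

Let $p/n\to\gamma\in(0,\infty)$, and let the spectra of $C$ and $\Sigma$ converge to compactly supported laws $\mu$ and $\mu'$. Note that $\mu$ does not depend on $\gamma$.

**Limiting spectrum.** The spectrum of $K=XX^\top/n$ converges to a compactly supported law $F_\gamma$ (Silverstein, 1995). Put $m(z)=\int \frac{x}{x-z}\,dF_\gamma(x)$. For each of the pairs $(q,\varrho)=(\gamma,\mu)$ and $(q,\varrho)=(1,\gamma\mu')$, and each $z\in\mathbb C^+$, there is a unique $\omega\in\mathbb C^+$ with
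$$z=\omega\,(q-m),\qquad m=\int\frac{c}{c-\omega}\,d\varrho(c).\tag{1}$$

**Support.** Read (1) as defining a function $z(\omega)$. If $\omega<0$ and $z'(\omega)>0$, then $z(\omega)$ lies outside the limiting spectrum of $X^\top X/n$ for the first pair, and of $K$ for the second (Silverstein & Choi, 1995).

**Eigenvectors.** Suppose also that $\|C\|$ stays bounded. For $z\in\mathbb C^+$ and unit vectors $g,g'$ that are independent of $X$ given $C$, we have in probability (Rubio & Mestre, 2011)
$$g^\top\big[(K-z)^{-1}-((\gamma-m)C-z)^{-1}\big]g'\to0.\tag{2}$$

### 2.3. Problem formulation

**PCR model.** From $n$ labelled samples, PCR predicts $\hat y_0=x_0^\top X_k^+y$. If $p<k$, it uses all $p$ components.

**Transductive PCR model.** Here $X$ has $N>n$ rows. The first $n$ are labelled, and the test point is one of the others. We compute $k$ principal component scores from all rows and fit least squares on the labelled ones. For $N=n+1$ no extra data are needed, and the method is the diffusion-index forecast of Stock & Watson (2002). Large $N$ describes pre-training on unlabelled data.

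**Risk.** For PCR, $\mathcal R$ is the mean of $(y_0-\hat y_0)^2$ over a test point, given $W$ and the training data. For transductive PCR, $R^{\mathrm{tr}}(n,p,k)$ is the fully averaged squared error, defined for $0\le k\le\min(p,n-2)$. All limits are taken with $p/n\to\gamma$ and $k/n\to\kappa\in(0,1)$.

## 3. Analysis of in-distribution risk

**Assumption 1.** A fixed number $d_0$ of factors are strong, $\theta$ is supported on them, and $\theta^\top\Lambda\theta$ is bounded. There are $O(n)$ further factors. Their strengths $n\lambda_a$ are uniformly bounded, and $n^{-1}\sum_{a>d_0}\delta_{n\lambda_a}$ converges weakly to a finite measure $H$.

The weak factors act as feature noise that is correlated across features. The white noise of Gedon et al. (2024) is the case $H=0$.

The transform $m$ extends continuously to $(0,\infty)$. For $\gamma>\kappa$, choose a *cut-off* $x_\gamma>0$ with $F_\gamma((x_\gamma,\infty))=\kappa$. The *asymptotic variance* is
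$$V(\gamma)=\int_{x_\gamma}^\infty\frac{dF_\gamma(x)}{|1-m(x)|^2}\quad(\gamma>\kappa),\qquad V(\gamma)=\frac{\gamma}{1-\gamma}\quad(\gamma\le\kappa).\tag{3}$$
Write $1-m(x_\gamma)=re^{-i\alpha}$ with $r>0$ and $\alpha\in[0,\pi)$.

> **Theorem 1** (Slope of the asymptotic PCR risk). Under Assumption 1, $\mathcal R\to\sigma^2(1+V(\gamma))$ in probability. The function $V$ is differentiable on $(\kappa,\infty)$, with
> $$V'(\gamma)=-\frac2\pi\int_0^\alpha\frac{\sin^2 t}{|\gamma-1+re^{it}|^2}\,dt-\mathbf 1_{\{r<1-\gamma\}}\Big(\frac1{r^2}-\frac1{(1-\gamma)^2}\Big)\le0.\tag{4}$$
> For every $H$, the limiting risk increases on $(0,\kappa]$ and is non-increasing on $[\kappa,\infty)$. Its maximum is $\sigma^2/(1-\kappa)$.

The spectrum enters the slope through the single complex number $m(x_\gamma)$. The slope is strictly negative exactly when the limiting density at the cut-off is positive. It vanishes when the cut-off lies in a spectral gap. In particular, nothing special happens at $p=n$.

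For white noise the monotonicity is easy, because $V$ is then the limit of a sum of inverse eigenvalues that all decrease with $p$. With correlated noise each inverse eigenvalue is weighted by the test variance along its eigenvector, and these weights change with $p$ as well. The theorem says that this change never outweighs the growth of the eigenvalues. All proofs are in Appendix A.

## 4. Analysis of covariate-shifted risk

We now let weak factors carry the signal, so that the bias does not vanish. Fix $d$, the strengths $s_a=n\lambda_a$ and the signal variances $v_a=\lambda_a\theta_a^2$. As in Gedon et al. (2024), the shift changes only the factor variances: at test time factor $a$ has variance $\rho_a\lambda_a$.

Here $F_\gamma$ is the Marčenko–Pastur law and $V$ is given by (3) with $H=0$. For $\gamma>\kappa$ define
$$\xi_a=(1+s_a)\Big(\gamma+\frac1{s_a}\Big),\qquad u_a=\frac{s_a}{1+s_a}-\int_{[0,x_\gamma]}\frac{dF_\gamma(x)}{\xi_a-x},$$
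$$R_T(\gamma)=\sigma^2(1+V)+\sum_{a=1}^d v_a\Big[\rho_a(1-u_a)^2+\frac{u_a+V}{1+\gamma s_a}\Big].\tag{5}$$

> **Theorem 2** (Sharp shift threshold). In this setting, $\mathcal R\to R_T(\gamma)$ in probability for every $\gamma>\kappa$.
>
> (i) If all $\rho_a\ge1/2$, then $R_T$ is non-increasing on $(\kappa,\infty)$.
>
> (ii) Let $d=1$, $v_1>0$ and $0\le\rho_1<1/2$. There are $s_1$ and $\kappa<\gamma_0<\gamma_1<\gamma_2$ such that $R_T(\gamma_1)>\max\{R_T(\gamma_0),R_T(\gamma_2)\}$.

Part (i) includes the case without shift, and it allows any coefficients. The number $u_a$ is the fraction of the coefficient $\theta_a$ that PCR recovers. Recovering a factor lowers the bias, but it also passes feature noise into the prediction. If the factor loses more than half of its variance at test time, the second effect can win. The risk then rises where the factor becomes detectable, near $\gamma=1/s_1^2$.

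## 5. Analysis of finite-sample risk

### 5.1. Risk of PCR

The monotonicity above is a property of the limit. At finite $n$ it can fail even for a correctly specified one-factor model.

> **Proposition 3** (Finite-sample ascent). Let $d=k=1$, $n\ge5$ and $3\le p<p'$. If $\lambda_1$ is large enough, then for all sufficiently small $|\theta_1|$ the expected risk of PCR is strictly larger with $p'$ features than with $p$.

### 5.2. Risk of transductive PCR

Let $y\in\mathbb R^N$ contain all outcomes, observed or not, and put $T(k)=\mathbb E\|(I-P_k)y\|^2$. Let $\mathrm{RSS}_k$ be the residual sum of squares on the labelled rows. Rotation invariance gives
$$R^{\mathrm{tr}}(n,p,k)=\frac{n-1}{n-k-1}\cdot\frac{T(k)}{N-k}=\frac{(n-1)\,\mathbb E\,\mathrm{RSS}_k}{(n-k-1)(n-k)}.\tag{6}$$

> **Theorem 4** (Exact monotonicity). Let $\theta$ be sorted. For every $d$, $\Lambda$, $\sigma$ and $N>n$:
>
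> (i) $R^{\mathrm{tr}}(n,p+1,k)\le R^{\mathrm{tr}}(n,p,k)$ for all $k\le\min(p,n-2)$.
>
> (ii) $\min_kR^{\mathrm{tr}}(n,p,k)$ is non-increasing in $p$. It is also non-increasing in $n$ when $N-n$ is fixed.
>
> If $\theta$ is not sorted, then (i) fails for some $\lambda_1>\dots>\lambda_d$ and some $n,N,p,k$.

The theorem needs no eigengap and no relation between $k$ and $d$. The number of factors may exceed both $n$ and $p$. For unsorted coefficients, a poorly estimated subspace can contain useful directions by accident. The next result shows that a larger data set can always reproduce this benefit without looking at the labels.

> **Theorem 5** (Arbitrary coefficients). Fix $N>n$, $p$ and $k\le\min(p,n-2)$. Enlarge the problem either to $p'>p$ features, or to $n'>n$ labelled samples with $N-n$ fixed. There is a randomized number of components $\hat k$ for which transductive PCR on the enlarged problem has risk at most $R^{\mathrm{tr}}(n,p,k)$, simultaneously for all $d,\Lambda,\theta,\sigma$. The law of $\hat k$ depends only on $k$, the dimensions and the singular values of the enlarged feature matrix.

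## 6. Related work

**Risk monotonicity.** Nakkiran et al. (2021) prove that optimally tuned ridge regression is monotone in the sample size for isotropic data, and in the model size for random projections of such data. Patil & Du (2023) prove asymptotic monotonicity in the sample size for general covariances. Simon et al. (2024) treat tuned ridge regression on random features through an approximate risk formula. These results tune the regularizer, whereas Theorems 1, 2 and 4(i) hold for each fixed $k$. The quantity $nV$ corresponds to the effective number of parameters of Curth et al. (2023), so Theorem 1 proves their observation in our model.

**PCR analysis.** Xu & Hsu (2019) study PCR with population eigenvectors. Finite-sample bounds for sample eigenvectors are given by Huang et al. (2022), Hucker & Wahl (2023) and Kim et al. (2026). Bounds up to constants cannot decide monotonicity. Green & Romanov (2025) compute the limiting risk for general covariances. The integral (3) is their variance formula, which builds on Ledoit & Péché (2011), and they also treat spiked models without shift. What we add to these limits is the slope (4), its sign and the shift threshold. Njaradi et al. (2026) derive asymptotic risks for PCA pre-training. Boivin & Ng (2006) show that adding series can harm factor forecasts, so some assumption on how features are added is needed.

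**Tools.** The use of complex Burgers equations for spectral flows goes back to Voiculescu (1986). Our boundary argument adapts Silverstein & Choi (1995). The Gaussian least squares identity behind (6) is classical (Breiman & Freedman, 1983). So is the fact that invariant posterior means share the sample eigenvectors; see Bun et al. (2017). Theorem 4 needs the order of their eigenvalues (Lemma 6). We prove this lemma as a tool and do not claim it as a contribution. The equation in its proof is the one-particle eigenvector moment flow of Bourgade & Yau (2017).

## 7. Conclusion

**Guide to choosing $k$.** Under the assumptions of Theorems 1, 2(i) and 4, there is no reason to discard features at random as long as at least $k$ remain. For transductive PCR, (6) gives an exactly unbiased risk estimate for every fixed $k$.

**Summary.** With strong signal factors and any bounded spectrum of weak noise factors, the limiting risk of PCR has one peak, at $p=k$. With finitely many weak signal factors in white noise, a later peak requires a shift that more than halves a factor variance. Including the test features in the principal component step makes monotonicity exact for sorted coefficients.

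**Limitations and future work.** We use Gaussian rotation invariance across both samples and features. For ordinary PCR, we leave open the case of weak signal factors together with a growing number of other weak factors. We also do not analyse the risk after $k$ has been selected from the labels.

## A. Proofs

The proofs appear in the order of the main text. Limits of random quantities are in probability.

### A.1. In-distribution risk (Theorem 1)

Under Assumption 1, the spectra of $C$ and $\Sigma$ have compactly supported limits in $[1,\infty)$, since the strong factors are a finite-rank perturbation. Thus (1) applies.

Moreover $X=C^{1/2}G$ with $G$ standard Gaussian and $C\succeq I$. Hence the $j$-th singular value of $X$ is at least the smallest one of an $n\times j$ Gaussian matrix. This is of order $\sqrt n$ when $j\le p$ and $j/n$ stays away from one. In particular $F_\gamma((0,\infty))=\min(1,\gamma)$.

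**Step 1: boundary values.** We show the following for $x>0$.

(a) The function $m$ extends to $z=x$, jointly continuously in $(z,\gamma)$.

(b) $m(x)\notin\{1,\gamma\}$.

(c) If $m(x)$ is real and $F_\gamma((x,\infty))<\min(1,\gamma)$, then $m(x)<\min(1,\gamma)$.

Rewriting (1) and taking imaginary parts gives
$$z=q\omega+\int c\,d\varrho-\int\frac{c^2\,d\varrho}{c-\omega},\qquad \int\frac{c^2\,d\varrho}{|c-\omega|^2}<q.\tag{A-1}$$
The first relation shows that $\omega$ is bounded when $z$ is.

For (a), use the pair $(\gamma,\mu)$. Let $(z_j,\gamma_j)\to(x,\gamma)$, and let $\omega$ be a subsequential limit of $\omega_j$. The functions $c/(c-\omega_j)$ are bounded in $L^2(\mu)$. So $\mu$ has no atom at $\omega$, and they converge in $L^1(\mu)$. Therefore $\omega$ satisfies (A-1) at $z=x$, with a weak inequality.

Suppose that $\omega_1\ne\omega_2$ are two such limits, and put $f_i=c/(c-\omega_i)$. Subtracting their equations gives $\int f_1f_2\,d\mu=\gamma$. Then $\int|f_1-\bar f_2|^2d\mu\le0$, so $\omega_1=\bar\omega_2$. Both lie in the closed upper half-plane, so they are equal, a contradiction. This proves (a).

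Part (b) holds because $z=\omega(q-m)$ with $\omega$ bounded, for both $q=1$ and $q=\gamma$.

For (c), suppose that $m(x)>q$ for one of the pairs. The boundary value $\omega_0$ is then negative. By (A-1), $z'(\omega)=q-\int c^2(c-\omega)^{-2}d\varrho>0$ for all $\omega<\omega_0$. The support criterion shows that the corresponding limiting spectrum avoids $(-\infty,x)$. By (a) it has no atom at $x$. Hence $F_\gamma((x,\infty))=q$, which is excluded.

For $f_1(u)=u$ and $f_2(u)=1/(1-u)$, define
$$h_i(x,\gamma)=\frac1\pi\int_x^\infty\operatorname{Im}f_i(m(t))\,\frac{dt}t .$$
By Stieltjes inversion, $h_1=F_\gamma((x,\infty))$. Also
$$\partial_xh_2=|1-m|^{-2}\,\partial_xh_1,\tag{A-2}$$
so $V(\gamma)=h_2(x_\gamma,\gamma)$ for every choice of the cut-off.

**Step 2: the limit of the risk.** Write $X=Z_sW_s^\top+X_w$ and $\Sigma=W_s\Lambda_sW_s^\top+\Sigma_w$, where $s$ marks the strong factors. Then $\|X_w\|^2=O_P(n)$, $\|\Sigma_w\|=O_P(1)$, and $Z_s^\top Z_s\succeq n\Lambda_s/2$ with probability tending to one. Hence, uniformly in $b$,
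$$b^\top\Sigma b\le O_P(1)\big(\|Xb\|^2/n+\|b\|^2\big).\tag{A-3}$$
Together with the singular value bound, this gives $\|\Sigma^{1/2}X_k^+\|^2=O_P(1/n)$.

Put $\beta=W_s(W_s^\top W_s)^{-1}\theta_s$. Then $\|\beta\|^2=O_P(\|\theta\|^2/n)=o_P(1)$, and $\theta^\top z_i=\beta^\top(x_i-x_{w,i})$. Therefore
$$y_0-\hat y_0=x_0^\top(I-X_k^+X)\beta-x_{w,0}^\top\beta+x_0^\top X_k^+X_w\beta-\sigma x_0^\top X_k^+\varepsilon+\sigma\varepsilon_0 .$$
The discarded singular values of $X$ are at most $\|X_w\|$. So the bounds above show that the first three terms have mean square $o_P(1)$ over the test point.

Let $V_n=\|\Sigma^{1/2}X_k^+\|_F^2$. Given $(X,W)$, both $\|\Sigma^{1/2}X_k^+\varepsilon\|^2$ and $\|X_k^{+\top}x_0\|^2$ are Gaussian quadratic forms with mean $V_n$ and variance $O_P(1/n)$. Thus $\mathcal R=\sigma^2(1+V_n)+o_P(1)$.

If $\gamma<1$, then $V_n\le\operatorname{Tr}\Sigma(X^\top X)^{-1}\to\gamma/(1-\gamma)$. If $\gamma\le\kappa$, the two sides differ by $o(n)$ terms that are uniformly $O_P(1/n)$. This proves the limit for $\gamma\le\kappa$.

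Now let $\gamma>\kappa$. Let $\tilde K$ be the Gram matrix, divided by $n$, of the test point and the training points. Let $(\ell_j,\hat u_j)$ be the eigenpairs of $K$, and put $\nu_n=\sum_j(\hat u_j^\top Xx_0/n)^2\delta_{\ell_j}$. The Schur complement formula reads
$$-\frac1{[(\tilde K-z)^{-1}]_{00}}=z-\tilde K_{00}+\int\frac{d\nu_n(x)}{x-z}.$$
The law of $\tilde K$ is invariant under orthogonal conjugation. So the resolvent entry has the same limit $(m-1)/z$ as the normalized trace.

The left side therefore tends to $z/(1-m)$. As $F_\gamma$ has compact support, this function has the form $z-a+\int(x-z)^{-1}d\nu$ with $a$ real and $\nu$ finite. Taking imaginary parts shows that $\nu_n/(1+x^2)\to\nu/(1+x^2)$ weakly. By (a) and (b), $\nu$ has the density $\pi^{-1}x\operatorname{Im}f_2(m(x))$ on $(0,\infty)$.

Finally, $\|X_k^{+\top}x_0\|^2=\int_{[\ell_k,\infty)}x^{-2}d\nu_n$, and $\ell_k$ approaches the set of cut-offs. Hence $V_n\to h_2(x_\gamma,\gamma)=V(\gamma)$.

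**Step 3: conservation laws.** For $z\in\mathbb C^+$, (A-1) gives $z'(\omega)\ne0$. Differentiating (1) for the pair $(\gamma,\mu)$, with $\mu$ fixed, yields
$$\partial_\gamma m=-\frac{z\,\partial_zm}{\gamma-m}.$$
Put $\Psi_i(m)=\int_0^m f_i'(u)(\gamma-u)^{-1}du$, along a path in $\mathbb C^+$. Then $\partial_\gamma f_i(m)=-z\,\partial_z\Psi_i(m)$.

Integrate this identity against $dz/z$ along $z=te^{i\epsilon}$, $t\in[x,x_+]$, and over a compact interval of $\gamma$. Choose $x_+$ to the right of all the supports, so that $m(x_+)<0$ and $\Psi_i(m(x_+))$ is real. By (a) and (b) we may let $\epsilon\to0$. It follows that $h_i$ is continuously differentiable, with
$$\partial_\gamma h_i(x,\gamma)=\pi^{-1}\operatorname{Im}\Psi_i(m(x)).\tag{A-4}$$

**Step 4: the slope.** Suppose first that $\operatorname{Im}m(x_\gamma)>0$. Apply the implicit function theorem to $h_1(x_\gamma,\gamma)=\kappa$. With (A-2) and (A-4) it gives
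$$V'(\gamma)=\partial_\gamma h_2-\frac{\partial_\gamma h_1}{r^2}=\frac1\pi\operatorname{Im}\int_0^{m(x_\gamma)}\Big(\frac1{(1-u)^2}-\frac1{r^2}\Big)\frac{du}{\gamma-u}.$$
Take the path along the real axis from $0$ to $1-r$, and then along the arc $u=1-re^{-it}$, $0\le t\le\alpha$.

The real segment contributes only if it passes above the pole at $\gamma$, that is, if $r<1-\gamma$. Its contribution is then $(1-\gamma)^{-2}-r^{-2}$. If $r=1-\gamma$, the singularity is removable. On the arc,
$$\Big(\frac1{(1-u)^2}-\frac1{r^2}\Big)du=-\frac{2\sin t}{r}\,dt,\qquad \operatorname{Im}\frac1{\gamma-u}=\frac{r\sin t}{|\gamma-1+re^{it}|^2}.$$
This gives (4).

Suppose next that $m(x_\gamma)$ is real. By (c) and (A-4), both $\partial_\gamma h_i$ vanish at $(x_\gamma,\gamma)$. For $\gamma'$ near $\gamma$, the cut-offs stay in a compact subset of $(0,\infty)$. There $|1-m|^{-2}$ is bounded by some $M$. By (A-2),
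$$|V(\gamma')-V(\gamma)|\le M\,|\kappa-h_1(x_\gamma,\gamma')|+|h_2(x_\gamma,\gamma')-h_2(x_\gamma,\gamma)|=o(|\gamma'-\gamma|).$$
So $V'(\gamma)=0$. This agrees with (4), since (c) gives $\alpha=0$ and $r>1-\gamma$.

Thus $V$ is non-increasing on $(\kappa,\infty)$. Step 2 gives $V(\gamma)\le\gamma/(1-\gamma)$ for $\gamma<1$, so $V(\kappa+)\le V(\kappa)$. This completes the proof. □

### A.2. Covariate-shifted risk (Theorem 2)

**The limit.** With $\hat\beta=X_k^+y$,
$$\mathcal R=\sigma^2+\sum_a\rho_a\lambda_a(\theta-W^\top\hat\beta)_a^2+\|\hat\beta\|^2,\qquad\|\hat\beta\|^2=\frac{y^\top K_k^+y}{n}=O_P(1).$$
Given $(Z,X,y)$, the rows of $W$ are independent with covariance at most $I$, and $W^\top$ has mean $Z^\top C^{-1}X$. Hence
$$W^\top\hat\beta=(I+Z^\top Z)^{-1}Z^\top P_ky+O_P(1).$$
The remainder is negligible because $\lambda_a=s_a/n$.

Let $g_1,\dots,g_d$ be the normalized columns of $Z$. Put $g_0=\varepsilon/\|\varepsilon\|$ and $s_0=0$. These vectors are asymptotically orthonormal, and
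$$Z^\top Z\to\operatorname{diag}(s_a),\qquad\|Cg_a-(1+s_a)g_a\|\to0,\qquad \frac y{\sqrt n}=\sum_{a\ge1}\pm\sqrt{v_a}\,g_a+\sigma g_0+o_P(1).$$
By (2) and polarization, the cross spectral measures of $K$ in these directions vanish in the limit. The spectral measure in direction $g_a$ tends to a probability measure $\eta_a$.

Since $\mu=\delta_1$, (1) gives $z=(1-1/m)(\gamma-m)$. So the Stieltjes transform of $\eta_a$ is
$$G_a=\frac{m}{(\gamma-m)(1+s_am)},$$
and $\eta_0=F_\gamma$. For $a\ge1$ we have $\xi_a-z=(1+s_am)(m+s_a\gamma)/(s_am)$. Hence $(\xi_a-z)G_a-1=\frac{1+s_a}{s_a}G_0$, which means
$$(\xi_a-x)\,d\eta_a(x)=\frac{1+s_a}{s_a}\,dF_\gamma(x).\tag{A-5}$$
As $0<x_\gamma<(1+\sqrt\gamma)^2\le\xi_a$, no $\eta_a$ has an atom at the cut-off. Also $\int_{x_\gamma}^\infty x^{-1}dF_\gamma=V$, because $|1-m(x)|^2=x$ in the Marčenko–Pastur bulk. Now (A-5) gives
$$u_a=\frac{s_a}{1+s_a}\,\eta_a((x_\gamma,\infty)),\qquad\int_{x_\gamma}^\infty\frac{d\eta_a}{x}=\frac{u_a+V}{1+\gamma s_a}.$$
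Substituting into $\mathcal R$ yields (5).

**Part (i).** We need two facts about $u_a$.

First, $u_a$ is non-decreasing in $\gamma$. It depends only on $(s_a,\gamma,\kappa)$, so take $d=1$. Given $X$ and $\|Z\|$, the unit vector $g_1$ has density proportional to $\exp(c\,g^\top Kg)$ with $c>0$. Swapping two coordinates in the eigenbasis of $K$ shows that its conditional second moments are ordered like the eigenvalues. Sign changes show that the mixed moments vanish. So $P_k$ maximizes $\mathbb E\|Pg_1\|^2$ among rank-$k$ projectors $P$ computed from $X$, including those that ignore some features. Thus $\mathbb E\|P_kg_1\|^2$ is non-decreasing in $p$, and so is its limit $\eta_1((x_\gamma,\infty))$.

Second, $u_a\le1-b_a$, where $b_a=1/(1+\gamma s_a)$. For $\gamma\ge1$ this follows from $u_a\le s_a/(1+s_a)$. For $\gamma<1$ it follows from $\eta_a(\{0\})=(1-\gamma)b_a$, which is (A-5) at $x=0$.

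If $\rho\ge1/2$, the function $\rho(1-u)^2+bu$ is non-increasing in $u$ on $[0,1-b]$. To pass from $\gamma$ to a larger value, first lower $b_a$ and then raise $u_a$. Neither step increases this function. Since $V$ and $b_aV$ are non-increasing as well, so is $R_T$.

**Part (ii).** Drop the index $1$, and choose $s$ with $s/(1+s)>2\rho$. Let $\kappa\downarrow0$ at fixed $\gamma$. Then $V\to0$, and $\eta((x_\gamma,\infty))$ tends to the atom of $\eta$ at $\xi$. This atom is the usual outlier overlap $(\gamma s^2-1)_+/(s(1+\gamma s))$ (Paul, 2007). Hence
$$R_T(\gamma)\to\sigma^2+v\rho+v\bar u\Big(\frac1{1+\gamma s}-2\rho+\rho\bar u\Big),\qquad\bar u=\frac{(\gamma s^2-1)_+}{(1+s)(1+\gamma s)}.$$
The last term is zero at $\gamma_0=1/s^2$. It is positive at a slightly larger $\gamma_1$, because $1/(1+\gamma_0s)=s/(1+s)>2\rho$. Its limit as $\gamma\to\infty$ is at most zero, which provides $\gamma_2$. The two strict inequalities persist for small $\kappa$. □

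### A.3. Finite-sample risk

#### A.3.1. Risk of PCR (Proposition 3)

Let $\theta_1=0$. Then $\mathbb E\mathcal R=\sigma^2(1+\mathbb EV_n)$ with $V_n=\hat v^\top\Sigma\hat v/\ell$, where $(\ell,\hat v)$ is the top eigenpair of $X^\top X$. Rotating and rescaling the features does not change $V_n$. So we may take
$$\Sigma=\operatorname{diag}(1,\epsilon^2I_{p-1}),\qquad X=[\,g,\ \epsilon E\,],\qquad\epsilon^2=\frac1{1+\lambda_1\|W\|^2},$$
with $g$, $E$ and $W$ independent and standard Gaussian.

Let $\hat u$ be the top left singular vector. Then
$$0\le\ell-\|g\|^2\le\epsilon^2\|E\|^2,\qquad\hat v^\top\Sigma\hat v=1-(1-\epsilon^2)\,\epsilon^2\|E^\top\hat u\|^2/\ell .$$
It follows that
$$0\le\lambda_1\big(\|g\|^{-2}-V_n\big)\le\frac{2\|E\|^2}{\|W\|^2\|g\|^4},$$
and the right side is integrable for $p\ge3$ and $n\ge5$.

Put $Q=\|E^\top g\|^2/\|g\|^2$. It has the $\chi^2_{p-1}$ law and is independent of $g$. As $\lambda_1\to\infty$, we have $\ell=\|g\|^2+\epsilon^2Q+o(\epsilon^2)$ and $\|E^\top\hat u\|^2\to Q$. So the middle expression above tends to $2Q/(\|W\|^2\|g\|^4)$. By dominated convergence,
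$$\mathbb EV_n=\frac1{n-2}-\frac{2}{\lambda_1(n-2)(n-4)}\cdot\frac{p-1}{p-2}+o(1/\lambda_1).$$
Since $(p-1)/(p-2)$ is strictly decreasing, the claim holds at $\theta_1=0$. The expected risk is a quadratic polynomial in $\theta_1$, with finite coefficients because $\mathbb EV_n^2\le\mathbb E\|g\|^{-4}<\infty$. So the claim holds for small $|\theta_1|$ as well. □

#### A.3.2. The risk formula (6)

Put $\phi(t)=(1-t)\big(1-\frac{Nt}{n-1}\big)_+$ on $[0,1]$. It is convex, being a product of non-negative, non-increasing convex functions. It increases pointwise when $n$ grows with $N-n$ fixed.

Let $\hat k\le\min(p,n-2)$ depend on the singular values of $X$ and on independent randomness. Put $e=(I-P_{\hat k})y$. We show that the risk equals
$$\mathbb E\,\frac{\|e\|^2}{N\phi(\hat k/N)}.\tag{A-6}$$
The law of $(X,y)$ is invariant under left multiplication by orthogonal matrices. So, given $\hat k=k$ and $\|e\|$, the pair $(\operatorname{range}P_k,\ e/\|e\|)$ is a uniform $k$-dimensional subspace together with a uniform unit vector orthogonal to it.

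Adding an element of $\operatorname{range}P_k$ to $y$ changes neither the test error nor $\mathrm{RSS}_k$. Hence the conditional means of the squared test error and of $\mathrm{RSS}_k$ are multiples of $\|e\|^2$, with constants that depend only on $(n,N,k)$.

To find the constants, let $X$ be a standard Gaussian $N\times k$ matrix and $y$ an independent standard Gaussian vector. The mean squared test error is then $(n-1)/(n-k-1)$, while $\mathbb E\,\mathrm{RSS}_k=n-k$ and $\mathbb E\|e\|^2=N-k$. This proves (A-6) and (6). □

#### A.3.3. Ordered posterior means

Say that a symmetric matrix *follows* $S$ if it equals $f(S)$ for a non-decreasing function $f$. For fixed $S$, these matrices form a closed convex cone.

**Lemma 6.** Let $D\succ0$ and $Y$ be $M\times M$ diagonal matrices with non-increasing diagonals, and let $O$ be Haar orthogonal. Given $O$, let the columns of $G$ be i.i.d. $\mathcal N(0,ODO^\top)$. Then $\mathbb E[OYO^\top\mid G]$ follows $GG^\top$.

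*Proof.* Write $GG^\top=ULU^\top$ with $L=\operatorname{diag}(\ell_1\ge\dots\ge\ell_M)$, and put $A=-D^{-1}/2$. The posterior density of $B=O^\top U$ is proportional to $\exp\operatorname{Tr}(ABLB^\top)$. It is invariant under right multiplication by orthogonal matrices that commute with $L$. So the posterior mean of $B^\top YB$ is diagonal and constant on ties of $\ell$. It remains to show that
$$I_j(\ell)=\int(B^\top YB)_{jj}\,e^{\operatorname{Tr}(ABLB^\top)}\,dB$$
is non-increasing in $j$. By continuity and linearity, we may assume that $A$ and $L$ have distinct entries and that $Y$ projects onto an initial set of coordinates.

Let $\Omega$ be the set of symmetric matrices $S$ with simple spectrum $\ell_1>\dots>\ell_M$, and let $u_i$ be their eigenvectors. Fix $j$ and a smooth function $\chi(\ell)\ge0$ with compact support in $\{\ell_1>\dots>\ell_M\}$. Let $\Delta$ be the Laplacian for the Frobenius norm. Solve $\partial_t\Theta=\Delta\Theta$ by Gaussian convolution, starting from
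$$\Theta(S,0)=\chi(\ell)\,(u_ju_j^\top-u_{j+1}u_{j+1}^\top).$$
The solution is smooth, bounded, trace-free and equivariant under conjugation. So $\Theta=\sum_i\vartheta_iu_iu_i^\top$ on $\Omega$.

Moving $S$ in the direction $(u_iu_l^\top+u_lu_i^\top)/\sqrt2$ rotates $u_i$ and $u_l$ at speed $1/(\sqrt2\,|\ell_i-\ell_l|)$. With $a_{il}=(\ell_i-\ell_l)^{-2}$, this gives
$$(\partial_t-\Delta)\vartheta_i=\sum_{l\ne i}a_{il}(\vartheta_l-\vartheta_i).$$
The partial sums $\zeta_q=\sum_{i\le q}\vartheta_i$ satisfy $\zeta_0=\zeta_M=0$. Put $a_{i,M+1}=a_{0l}=0$. Summation by parts gives
$$(\partial_t-\Delta)\zeta_q=\sum_{i\le q<l}\Big[(a_{il}-a_{i,l+1})(\zeta_l-\zeta_q)+(a_{il}-a_{i-1,l})(\zeta_{i-1}-\zeta_q)\Big].\tag{A-7}$$
All the differences of $a$ in (A-7) are non-negative.

We claim that $\zeta_q\ge0$ for $t\le1$. Consider the barrier
$$b(S)=\|S\|_F^2+\sum_{i<l}\big[(\ell_i-\ell_l)^2-\log(\ell_i-\ell_l)\big]\ge0 .$$
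Its sublevel sets are compact in $\Omega$. Let $\Pi=\prod_{i<l}(\ell_i-\ell_l)$. On functions of $\ell$, the operator $\Delta$ acts as $\Pi^{-1}\nabla\cdot\Pi\nabla$. Since $\Pi$ is a harmonic polynomial, $\Delta\log\Pi=0$. The rest of $b$ is quadratic in $S$, so $\Delta b$ is a positive constant $c$.

Suppose that $\zeta_q+\epsilon(b+(c+1)t)$ takes a negative value for some $\epsilon>0$. It then attains its minimum over $(q,S,t)$ at a point with $0<q<M$ and $0<t\le1$. There the right side of (A-7) is non-negative. So applying $\partial_t-\Delta$ to the function gives at least $\epsilon$, which is impossible at such a minimum. Letting $\epsilon\to0$ proves the claim.

Now take $q=\operatorname{rank}Y$. Writing the convolution in eigenvalue coordinates shows that $\zeta_q(A,1/2)=\operatorname{Tr}Y\Theta(A,1/2)$ is a positive multiple of
$$\int\chi(\ell)\,e^{-\|\ell\|^2/2}\,\Pi(\ell)\,\big(I_j(\ell)-I_{j+1}(\ell)\big)\,d\ell .$$
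As $\chi\ge0$ is arbitrary, $I_j\ge I_{j+1}$. □

#### A.3.4. Exact monotonicity (Theorem 4)

**The matrix $\mathbb E[yy^\top\mid X]$ follows $XX^\top$.** We apply Lemma 6 first across factors and then across samples.

Put $Y_0=\operatorname{diag}(\theta_a^2)$. Changing signs of columns of $Z$ preserves both its law and $C$. Hence
$$Y:=\mathbb E[yy^\top\mid C]=\mathbb E[ZY_0Z^\top\mid C]+\sigma^2I .$$
Let $\tilde Z=ZO^\top$ with an independent Haar matrix $O$. Since $\theta$ is sorted, Lemma 6 gives $\mathbb E[OY_0O^\top\mid\tilde Z]=f(\tilde Z^\top\tilde Z)$ with $f$ non-negative and non-decreasing. Thus
$$\mathbb E[ZY_0Z^\top\mid\tilde Z]=\tilde Zf(\tilde Z^\top\tilde Z)\tilde Z^\top=ZZ^\top f(ZZ^\top).$$
This matrix follows $C$. Averaging given $C$ shows that $Y$ follows $C$.

The law of $(C,Y)$ is invariant under conjugation. So this pair is distributed as an independent Haar rotation of two diagonal matrices with non-increasing diagonals. Given $C$, the columns of $X$ are i.i.d. $\mathcal N(0,C)$ and independent of $y$. Apply Lemma 6 conditionally on the two diagonal matrices, and average. This shows that $\mathbb E[yy^\top\mid X]=\mathbb E[Y\mid X]$ follows $XX^\top$.

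Ky Fan's principle now has the following consequence. Let $B$ be a function of $X$ with $0\preceq B\preceq I$ and $\operatorname{Tr}(I-B)=k+w$, where $0\le w<1$. Then
$$\mathbb E\,y^\top By\ge(1-w)\,T(k)+w\,T(k+1).\tag{A-8}$$

**Part (i).** In the model with $p+1$ features, let $I-B$ be the projector $P_k$ computed from the first $p$ features. Apply (A-8) with $w=0$, and then (6).

**Part (ii).** Monotonicity in $p$ follows from (i). For monotonicity in $n$, use primes for the problem with $n+1$ labels and $N+1$ rows.

If $k=p$, the method is ordinary least squares. Then $T(k)/(N-k)$ does not depend on $N$, so (6) decreases in $n$.

Let $k<p$. Let $B_i$ be the residual projector $I-P_k$ computed without row $i$, padded with zeros. Put $B=N^{-1}\sum_{i=1}^{N+1}B_i$. Each $B_i$ is bounded by the projector that removes coordinate $i$, so $0\preceq B\preceq I$. Also $\operatorname{Tr}(I-B)=k+k/N$. By (A-8) with $w=k/N$, then (A-6) and Jensen's inequality,
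$$\phi\big(\tfrac kN\big)R^{\mathrm{tr}}(n,p,k)=\frac{T(k)}N\ge\frac{(1-w)T'(k)+wT'(k+1)}{N+1}\ge\phi'\big(\tfrac kN\big)\min_{j\in\{k,k+1\}}R^{\mathrm{tr}}(n+1,p,j).$$
Here $\phi'$ is the function $\phi$ of the larger problem. Since $\phi'\ge\phi$, this proves (ii).

**The converse.** Suppose that $\theta_k^2<\theta_{k+1}^2$. Fix $n\ge k+2$ and $p\ge d$, and let $N\to\infty$. Let $(\tau_i,b_i)$ be the eigenpairs of $\Lambda^{1/2}W^\top W\Lambda^{1/2}$, whose spectrum is almost surely simple. The law of large numbers and the bound $\|(I-P_k)y\|\le\|y\|$ give $T(k)/N\to\mathbb Ey_1^2-\mathcal E(\Lambda,p)$, where
$$\mathcal E(\Lambda,p)=\mathbb E\sum_{i\le k}\frac{\tau_i}{1+\tau_i}\,(b_i^\top\Lambda^{1/2}\theta)^2 .$$
This function is continuous in $\Lambda$.

If the $\lambda_a$ are distinct, then $\mathcal E(\Lambda,p)\to\sum_{a\le k}\lambda_a\theta_a^2$ as $p\to\infty$. Suppose instead that $\lambda_k=\lambda_{k+1}$ is the only tie. By rotation invariance in that plane, the limit is then larger than this sum by $\lambda_k(\theta_{k+1}^2-\theta_k^2)/2$.

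Start from such a tied $\Lambda$, and choose $p$ with $\mathcal E(\Lambda,p)>\sum_{a\le k}\lambda_a\theta_a^2$. Break the tie slightly, keeping this inequality. Then $\mathcal E(\Lambda,p')<\mathcal E(\Lambda,p)$ for large $p'$. For large $N$, the risk is therefore larger at $p'$ than at $p$. □

#### A.3.5. Arbitrary coefficients (Theorem 5)

Primes again denote the enlarged problem. Let $\ell_1\ge\dots\ge\ell_{N'}$ be the eigenvalues of $X'X'^\top$, with eigenvectors $\hat u_j$.

Let $Q$ be an independent Haar matrix with orthonormal columns. The original problem has the law of $(X'Q,y')$ when features are added, and of $(Q^\top X',Q^\top y')$ when samples are added. Average its residual sum of squares over $Q$. By sign symmetry the cross terms vanish, and
$$\frac{T(k)}N=\frac1{N'}\,\mathbb E\sum_j(1-w_j)(\hat u_j^\top y')^2.\tag{A-9}$$
In the first case $w_j=\mathbb E_Q\|P_k\hat u_j\|^2$, and in the second $w_j=\frac{N'}N\mathbb E_Q\|P_kQ^\top\hat u_j\|^2$. In both, $P_k$ belongs to the reduced matrix. The weights depend only on $\ell$, lie in $[0,1]$ and sum to $kN'/N$.

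**The weights are non-increasing in $j$.** We use that the gradient of a symmetric convex function is ordered like its argument.

When features are added, $w_j=0$ wherever $\ell_j=0$. On the other coordinates put $t_j=\log\ell_j$. Let $B=\hat V^\top Q$, where $\hat V$ holds the corresponding right singular vectors of $X'$. Consider
$$\psi(t)=\max_F\ \log\det\big(F^\top B^\top\operatorname{diag}(e^{t})BF\big),$$
with the maximum over $p\times k$ matrices with orthonormal columns. This is the sum of the logarithms of the top $k$ eigenvalues. It is convex, because by the Cauchy–Binet formula each determinant is a sum of exponentials of linear functions with non-negative coefficients. Almost surely its $j$-th partial derivative is $\|P_k\hat u_j\|^2$. The rows of $B$ are exchangeable, so $\mathbb E_Q\psi$ is symmetric and convex, with gradient $w$.

When samples are added, let $B=\hat U^\top Q$ with $\hat U=[\hat u_1,\dots,\hat u_{N'}]$. Let $\psi(\ell)$ be the sum of the top $k$ eigenvalues of $B^\top\operatorname{diag}(\ell)B$. Again $\mathbb E_Q\psi$ is symmetric and convex, now with gradient $Nw/N'$. In both cases $\psi$ is Lipschitz, which justifies differentiating under the expectation. Tied eigenvalues have equal weights.

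**The rule.** Put $w_0=1$, $w_{N'+1}=0$ and $q_j=w_j-w_{j+1}$. This is a probability vector on $\{0,\dots,N'\}$ with mean $kN'/N$. It gives no mass to indices that split a tie. By (A-9),
$$\frac{T(k)}N=\frac1{N'}\,\mathbb E\sum_jq_j\,\|(I-P'_j)y'\|^2 .$$
Choose $\hat k=j$ with probability proportional to $q_j\,\phi'(j/N')$. Only indices $j\le\min(p',n'-2)$ receive positive probability. By Jensen's inequality, the normalizing constant is at least $\phi'(k/N)\ge\phi(k/N)$. By (A-6), the risk of this rule is therefore at most $T(k)/(N\phi(k/N))=R^{\mathrm{tr}}(n,p,k)$. □
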